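\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem,cite}
\newtheorem{assm}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{exmp}{Example}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{A Maximal Rate Region for the Threshold\\ Dichotomy in Periodic Epidemic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper corrects and extends the threshold theorem of Gracy, Par\'e, Sandberg and Johansson for discrete-time susceptible-infected-susceptible (SIS) epidemics over periodic networks. Let $d,b\in[0,1]$ be the healing rate and the total infection rate of an agent per sampling step, and let $\rho$ be the spectral radius of the linearized period map. If $d<1$ throughout and every agent heals at some time, we show that the disease-free equilibrium is globally asymptotically stable exactly when $\rho\le1$. No connectivity is needed, but the statement fails if $d=1$ is allowed. If $\rho>1$, a nonzero periodic solution exists, as those authors conjectured. Our main result is an explicit convex region of pairs $(d,b)$ on which this solution attracts all nonzero solutions exponentially fast, provided that the union of the graphs is strongly connected. The region contains all pairs with $0<d<1$ and $d+(1-2/e)b\le1$, whereas the usual monotonicity condition is $d+b\le1$. It is maximal: if a single pair with $0<d<1$ is added, then some periodic network of six agents has two positive periodic solutions.
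\end{abstract}

\section{Introduction}
Contact patterns follow daily, weekly and yearly schedules, and a virus that survives in such an environment may be expected to follow the same schedule. Forecasts of recurrent epidemics rely on this expectation, and on the hope that the long-run pattern does not depend on how the outbreak began. We ask when both are justified for the networked susceptible-infected-susceptible (SIS) model in discrete time. That is, when does one number decide between extinction and convergence to a single limit cycle?

\subsection*{Related Works}
In continuous time, this dichotomy goes back to \cite{LY} for constant rates and to \cite{AM} for periodic rates. Switched rates are treated in \cite{Rami}.

For the time-invariant discrete-time model, the disease-free equilibrium (DFE) and the existence of an endemic equilibrium are studied in \cite{Pare}. Write $d$ and $b$ for the healing rate and the total infection rate of an agent, each multiplied by the sampling period. The model is well defined when $d\le1$ and $b\le1$. Convergence to the endemic equilibrium is proved in \cite{PVM} for initial states below it, and in \cite{Liu} for all nonzero initial states. Both papers require $d+b\le1$, which makes the dynamics order-preserving, and \cite{Liu} leaves the relaxation of this condition for future work. The unstable endemic equilibrium in \cite{AH} lies outside the range where the model is well defined; see \cite[Remark~2]{Liu}.

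The work closest to ours is \cite{GPSJ}, which treats periodic rates with $d\le1$ and $b\le1$; we use the numbering of its arXiv version. Its Theorem~3 states that, if the graph is strongly connected at every time, then the DFE is globally asymptotically stable (GAS) if and only if the linearized period map has spectral radius $\rho\le1$. For $\rho>1$, the authors observe in simulations a limit cycle that is independent of the nonzero initial state, and leave its existence as a conjecture. When $d+b\le1$, such behavior is covered by the theory of monotone sublinear maps \cite{Zhao}, and we claim no novelty there. That theory does not apply to the remaining pairs $(d,b)$.

We prove contraction after a change of coordinates. This is the potential-function method used for correlation decay in spin systems \cite{LLY}; a double-logarithmic coordinate appears, for a different recursion, in \cite{PR}. Our counterexample uses the mutual-inhibition pattern of a toggle switch \cite{GCC}.

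\subsection*{Contributions}
For periodic networks with $d,b\in[0,1]$, we show the following.
\begin{enumerate}[label=(\roman*)]
\item If $\rho>1$, a nonzero periodic solution exists; see Proposition~\ref{prop:exist}.
\item If $d<1$ throughout, the DFE is GAS if and only if $\rho\le1$ and every agent heals at some time, whatever the graphs are; see Theorem~\ref{thm:dfe}. With $d=1$ allowed, \cite[Theorem~3]{GPSJ} is false; see Example~\ref{ex:swap}.
\item If $\rho>1$, the union of the graphs is strongly connected, and all pairs $(d,b)$ lie in an explicit region $\cR$, then one periodic solution attracts all nonzero solutions exponentially fast; see Theorem~\ref{thm:cycle}. The region contains $(0,2/e]\times[0,1]$. Theorem~\ref{thm:merge} is a version without periodicity, under uniform connectivity and uniform bounds on $d$.
\item No pair in $(0,1)\times[0,1]$ can be added to $\cR$ without making (iii) false; see Theorem~\ref{thm:sharp} and Corollary~\ref{cor:max}.
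\end{enumerate}
Items (iii) and (iv) are the main results.

\subsection*{Outline}
Section~\ref{sec:pb} introduces the model, and Section~\ref{sec:prelim} gathers the tools. Sections~\ref{sec:dfe} and~\ref{sec:cycle} treat the two sides of the threshold. Section~\ref{sec:max} establishes maximality, Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:concl} lists open questions. The longer proofs are in the Appendix.

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$ and $Q=[0,1]^n$. The all-ones vector is $\mathbf 1$, and $\rho(\cdot)$ is the spectral radius. The symbol $\|\cdot\|$ denotes the infinity norm of a vector and the induced norm of a matrix. A vector is positive if all its entries are. Logarithms are natural.

\section{Problem Formulation}\label{sec:pb}
Let $x_i(k)\in[0,1]$ be the infection level of agent $i\in[n]$ at time $k$. With sampling period $h>0$, healing rates $\delta_i(k)$ and weighted infection rates $\bar\beta_{ij}(k)$, put
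\[
d_i(k)=h\delta_i(k),\qquad b_{ij}(k)=h\bar\beta_{ij}(k),
\]
and $b_i(k)=\sum_jb_{ij}(k)$. The model of \cite{GPSJ} is
\begin{equation}\label{eq:sis}
x_i(k+1)=(1-d_i(k))x_i(k)+(1-x_i(k))y_i(k),
\end{equation}
where $y_i(k)=\sum_jb_{ij}(k)x_j(k)$. We call $(d_i(k),b_i(k))$ the \emph{rate pair} of agent $i$ at time $k$.

\begin{assm}\label{a:per}
All $d_i(k)$ and $b_{ij}(k)$ are periodic in $k$ with a common period $p\ge1$.~$\blacksquare$
\end{assm}
\begin{assm}\label{a:well}
For all $i,j,k$, we have $b_{ij}(k)\ge0$, $b_i(k)\le1$ and $0\le d_i(k)\le1$.~$\blacksquare$
\end{assm}
These correspond to Assumptions~1--3 of \cite{GPSJ}. Since $x_i(k+1)$ is a convex combination of $1-d_i(k)$ and $y_i(k)$, the cube $Q$ is positively invariant. All solutions are taken in $Q$, and all stability notions are relative to $Q$. A solution is \emph{nonzero} if $x(0)\ne0$.

Let $D(k)=\diag(d_i(k))$ and $B(k)=[b_{ij}(k)]$, and define
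\[
M(k)=I-D(k)+B(k),\quad \Phi=M(p-1)\cdots M(0).
\]
The \emph{period map} $P:Q\to Q$ sends $x(0)$ to $x(p)$. Its Jacobian at the DFE $x=0$ is $\Phi$.

The \emph{union graph} has an edge from $j$ to $i$ if $b_{ij}(k)>0$ for some $k$. Some of our results use the following condition, which allows the network to be disconnected at every instant.
\begin{assm}\label{a:conn}
The union graph is strongly connected.~$\blacksquare$
\end{assm}

\begin{defn}\label{def:safe}
A set $\cS\subseteq(0,1)\times[0,1]$ is \emph{safe} if the following holds for all $n$ and $p$. Whenever \eqref{eq:sis} satisfies Assumptions~\ref{a:per}--\ref{a:conn}, has all its rate pairs in $\cS$, and has $\rho(\Phi)>1$, there is a $p$-periodic solution $x^*$ such that $\|x(k)-x^*(k)\|\to0$ for every nonzero solution $x$.
\end{defn}

We have three aims:
\begin{enumerate}[label=(\roman*)]
\item characterize GAS of the DFE without connectivity;
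\item find a safe set that goes beyond $d+b\le1$;
\item show that this set cannot be enlarged.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}
We use three standard tools. First, an irreducible nonnegative matrix has a positive left eigenvector for its spectral radius. Also, if $G$ is nonnegative and $Gv\le\lambda v$ for a positive $v$, then $\rho(G)\le\lambda$ \cite[Chapter~8]{HJ}.

Second, the log-sum inequality \cite[Theorem~2.7.1]{CT} states that positive numbers satisfy
\begin{equation}\label{eq:logsum}
(\alpha_1+\alpha_2)\log\frac{\alpha_1+\alpha_2}{\gamma_1+\gamma_2}
\le\alpha_1\log\frac{\alpha_1}{\gamma_1}+\alpha_2\log\frac{\alpha_2}{\gamma_2},
\end{equation}
with equality if and only if $\alpha_1/\gamma_1=\alpha_2/\gamma_2$.

Third, let $U\subset\mathbb R^n$ be bounded and open, and let $F:\bar U\to\mathbb R^n$ be continuous with no fixed point on $\partial U$. The Brouwer degree $\deg(I-F,U)$ at $0$ has the following properties \cite[Chapter~1]{Deim}. It is invariant under homotopies without fixed points on $\partial U$, and hence under small uniform perturbations. It is unchanged if $U$ is replaced by an open subset containing all the fixed points, and it vanishes if there are none. It equals $1$ if $F$ is constant with value in $U$. If $F$ is $C^1$, $F(x)=x$ and $\det(I-DF(x))\ne0$, then the degree on a small ball around $x$ is the sign of this determinant.

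For an integer $T\ge1$ and $\eta\in(0,1)$, call the network \emph{$(T,\eta)$-connected} if, in every window of $T$ consecutive times, the edges $j\to i$ with $b_{ij}(k)\ge\eta$ at some time of the window form a strongly connected graph. Assumptions~\ref{a:per} and~\ref{a:conn} give this property with $T=p$ and all small $\eta$. We set
\[
L=(n-1)T+1.
\]

\begin{lem}\label{lem:pos}
Let Assumption~\ref{a:well} hold, let the network be $(T,\eta)$-connected, and let $d_i(k)\le1-\eta$ for all $i,k$. Then
\[
x_i(k+m)\ge\eta^m\|x(k)\|\quad\text{for } m\ge L-1.
\]
If also $d_i(k)\ge\eta$ for all $i,k$, then $x_i(k+m)\le1-\eta^m\|x(k)\|$ for $m\ge L$.~$\blacksquare$
\end{lem}
\textit{Proof:} Let $I_m$ be the set of agents that satisfy the first bound at step $m$. Then $I_0\neq\emptyset$ and $I_m\subseteq I_{m+1}$. If $j\in I_m$ and $b_{ij}(k+m)\ge\eta$, then $i\in I_{m+1}$, because $x_i(s+1)\ge\min\{1-d_i(s),y_i(s)\}$. Thus each window adds an agent until all are included. The second bound follows from $1-x_i(s+1)\ge d_i(s)x_i(s)$.~$\square$

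For $\mu\in(0,1)$, define
\[
P_\mu=(1-\mu)P+\tfrac{\mu}{2}\mathbf 1,
\]
which maps $Q$ into $(0,1)^n$.

\begin{lem}\label{lem:limit}
Let Assumptions~\ref{a:per}--\ref{a:well} hold, let $\rho(\Phi)>1$, and let $P_\mu(\xi_\mu)=\xi_\mu$. Every limit point of $\xi_\mu$ as $\mu\to0$ is a nonzero fixed point of $P$.~$\blacksquare$
\end{lem}
\textit{Proof:} Write $P(\xi)=\hat\Phi(\xi)\xi$, where $\hat\Phi(\xi)$ is the ordered product of the matrices $I-D(k)+(I-\diag(x(k)))B(k)$ along one period of the solution from $\xi$. The matrix $\hat\Phi(\xi)$ is nonnegative and continuous in $\xi$, and $\hat\Phi(0)=\Phi$. Since $\xi_\mu$ is positive and $(1-\mu)\hat\Phi(\xi_\mu)\xi_\mu\le\xi_\mu$, we have $\rho(\hat\Phi(\xi_\mu))\le1/(1-\mu)$. A limit point $\xi$ therefore satisfies $P(\xi)=\xi$ and $\rho(\hat\Phi(\xi))\le1$. Hence $\xi\ne0$.~$\square$

\section{Asymptotic Convergence to the DFE}\label{sec:dfe}
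We first settle the existence conjecture of \cite{GPSJ}, which also yields a necessary condition for eradication.

\begin{prop}\label{prop:exist}
Let Assumptions~\ref{a:per}--\ref{a:well} hold. If $\rho(\Phi)>1$, then \eqref{eq:sis} has a nonzero $p$-periodic solution.~$\blacksquare$
\end{prop}
\textit{Proof:} Each $P_\mu$ has a fixed point by Brouwer's theorem. Since $Q$ is compact, Lemma~\ref{lem:limit} applies.~$\square$

\begin{thm}\label{thm:dfe}
Let Assumptions~\ref{a:per}--\ref{a:well} hold, and let $d_i(k)<1$ for all $i,k$. The DFE is GAS if and only if $\rho(\Phi)\le1$ and every agent $i$ has $d_i(k)>0$ for some $k$.~$\blacksquare$
\end{thm}
\textit{Proof:} See Appendix.~$\square$

\begin{rem}
Suppose in addition that $n\ge2$ and Assumption~\ref{a:conn} holds. Then $\Phi$ is irreducible, and an agent that never heals gives $\Phi_{ii}\ge1$, so that $\rho(\Phi)>1$. The healing condition is thus implied by $\rho(\Phi)\le1$. Hence Theorem~\ref{thm:dfe} contains \cite[Theorem~3]{GPSJ} whenever $h\delta_i(k)<1$ for all $i,k$. Example~\ref{ex:swap} shows that this restriction cannot be dropped.~$\blacksquare$
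\end{rem}

\section{Exponential Convergence to a Limit Cycle}\label{sec:cycle}
We now ask whether the solution in Proposition~\ref{prop:exist} attracts the others. For $(d,b)\in(0,1)\times[0,1]$ and $t>1$, put
\begin{equation}\label{eq:AE}
c=d+b-1,\qquad A=dt-c,\qquad E=t-b/t.
\end{equation}
Then $A=d(t-1)+1-b>0$ and
\begin{equation}\label{eq:EA}
E-A=(1-d)(t-1)+b(1-1/t)>0.
\end{equation}

\begin{defn}
The region $\cR$ consists of the pairs $(d,b)\in(0,1)\times[0,1]$ such that
\begin{equation}\label{eq:H}
H(t):=A\log\frac EA-c\log t\ge0\quad\text{for all }t>1.
\end{equation}
\end{defn}

Its shape near $(d,b)=(1,0)$ is governed by the constant
\begin{equation}\label{eq:C}
C_*=\min_{u>0}\frac{N(u)}{\psi(u)}\approx6.885,
\end{equation}
where $N(u)=e^u-1+u$ and $\psi(u)=u-1+e^{-u}$. The minimum exists because the ratio diverges as $u\to0$ and as $u\to\infty$. We fix a minimizer $u_*$; numerically, $u_*\approx1.45$.

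\begin{prop}\label{prop:region}
The region $\cR$ is convex. For $(d,b)\in(0,1)\times[0,1]$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $d+(1-2/e)b\le1$, then $(d,b)\in\cR$. For $b=1$ the converse is also true.
\item If $d+b/C_*+b^2\le1$, then $(d,b)\in\cR$.
\item If $(d,b)\in\cR$, then $d+b/C_*\le1$.~$\blacksquare$
\end{enumerate}
\end{prop}
\textit{Proof:} See Appendix.~$\square$

We study \eqref{eq:sis} in the complementary log-log coordinates
\[
\theta_i=\log(-\log(1-x_i)),
\]
which map $(0,1)^n$ diffeomorphically onto $\mathbb R^n$. We have $dx_i/d\theta_i=g(x_i)$, where
\[
g(x)=-(1-x)\log(1-x).
\]
The function $g$ is strictly concave, $g(0)=0$, and $0<g(x)<x$ on $(0,1)$. The next lemma explains the origin of \eqref{eq:H}.

\begin{lem}\label{lem:key}
Let $(d,b)\in(0,1)\times[0,1]$ and $x,z\in(0,1)$. Put
\begin{align*}
f&=f_{d,b}(x,z):=(1-d)x+(1-x)bz,\\
S_\pm&=\pm(1-d-bz)g(x)+(1-x)b\,g(z).
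\end{align*}
\begin{enumerate}[label=(\roman*)]
\item $S_+<g(f)$.
\item If $b>0$ and $t=1/(1-x)$, then $S_-\le g(f)-H(t)/t$. Equality holds if and only if $1-z=A/(tE)$, and in that case $z>x$ and $1-f=A/E$.~$\blacksquare$
\end{enumerate}
\end{lem}
\textit{Proof:} See Appendix.~$\square$

\begin{lem}\label{lem:contr}
Let Assumption~\ref{a:well} hold, with all rate pairs in $\cR$. Each step of \eqref{eq:sis} maps $(0,1)^n$ into itself, and its Jacobian in the coordinates $\theta$ has norm at most one. If the network is $(T,\eta)$-connected, then the Jacobian of any $L$ consecutive steps in these coordinates has norm less than one at every point.~$\blacksquare$
\end{lem}
\textit{Proof:} See Appendix.~$\square$

\begin{thm}\label{thm:cycle}
Let Assumptions~\ref{a:per}--\ref{a:conn} hold, with all rate pairs in $\cR$.
\begin{enumerate}[label=(\roman*)]
\item If $\rho(\Phi)\le1$, the DFE is GAS.
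\item If $\rho(\Phi)>1$, there is exactly one nonzero periodic solution. It is $p$-periodic, positive and stable, and every nonzero solution converges to it exponentially fast, with constants that may depend on $x(0)$.
\end{enumerate}
In particular, $\cR$ is safe.~$\blacksquare$
\end{thm}
\textit{Proof:} See Appendix.~$\square$

\begin{rem}
Each agent can test its rate pair using only its own rates. By Proposition~\ref{prop:region}, it suffices under Assumption~\ref{a:well} that $0<h\delta_i(k)<1$ and
\[
h\Big(\delta_i(k)+(1-2/e)\sum_j\bar\beta_{ij}(k)\Big)\le1,
\]
where $1-2/e<0.265$. In particular, $0<h\delta_i(k)\le2/e$ is enough for all infection rates admitted in \cite{GPSJ}. For $p=1$ and positive healing rates, this relaxes the sampling condition of \cite[Theorem~1]{Liu}, in which the coefficient of the sum is one.~$\blacksquare$
\end{rem}

Lemma~\ref{lem:contr} does not use periodicity, and so the initial state is also forgotten on aperiodic networks.

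\begin{thm}\label{thm:merge}
Let Assumption~\ref{a:well} hold, and let the network be $(T,\eta)$-connected. Suppose that all rate pairs lie in $\cR$ and that $\eta\le d_i(k)\le1-\eta$ for all $i,k$. Then any two nonzero solutions satisfy $\|x(k)-x'(k)\|\to0$.~$\blacksquare$
\end{thm}
\textit{Proof:} See Appendix.~$\square$

\section{Maximality of the Region}\label{sec:max}
The region $\cR$ came from one choice of coordinates. We now show that no other method can enlarge it. For $\cS\subseteq(0,1)\times[0,1]$, define
\[
C(\cS)=\sup\Big\{\frac b{1-d}:(d,b)\in\cS\Big\}.
\]
Parts (ii) and (iii) of Proposition~\ref{prop:region} give $C(\cR)=C_*$.

\begin{thm}\label{thm:sharp}
Let $\cS\subseteq(0,1)\times[0,1]$ contain $(0,\eta_0]^2$ for some $\eta_0>0$. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item $C(\cS)>C_*$, or
\item $C(\cS)=C_*$ and $\cS\not\subseteq\cR$.
\end{enumerate}
Then, for some $p$, there is a $p$-periodic system \eqref{eq:sis} with $n=6$, all $b_{ij}(k)>0$, all rate pairs in $\cS$ and $\rho(\Phi)>1$ that has two distinct positive $p$-periodic solutions. Hence $\cS$ is not safe.~$\blacksquare$
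\end{thm}
\textit{Proof:} See Appendix.~$\square$

These systems satisfy all five assumptions of \cite{GPSJ}. The independence of the initial state observed in the simulations there is therefore not a consequence of those assumptions.

\begin{cor}\label{cor:max}
No safe set properly contains $\cR$.~$\blacksquare$
\end{cor}
\textit{Proof:} A proper superset $\cS$ of $\cR$ contains $(0,1/2]^2$ and has $C(\cS)\ge C_*$, so it satisfies (a) or (b).~$\square$

We can also treat separate bounds on the two rates. For $b\in(0,1]$, let $d^*(b)$ be the supremum of those $d<1$ for which $(0,d]\times[0,b]$ is safe.

\begin{cor}\label{cor:rect}
For every $b\in(0,1]$,
\[
\frac b{C_*}\le1-d^*(b)\le\min\Big\{\Big(1-\frac2e\Big)b,\ \frac b{C_*}+b^2\Big\}.
\]
In particular, $d^*(b)=1-b/C_*+O(b^2)$ as $b\to0$.~$\blacksquare$
\end{cor}
\textit{Proof:} The left inequality follows from Theorem~\ref{thm:sharp}(a). The right one follows from Proposition~\ref{prop:region} and Theorem~\ref{thm:cycle}.~$\square$

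\begin{rem}
Maximality concerns the class of all periodic systems, and the period in Theorem~\ref{thm:sharp} may be long. A particular system with rate pairs outside $\cR$ may still converge. Nor do we claim that safe sets with $C(\cS)<C_*$ lie in $\cR$. For example, we only locate $d^*(1)$ between $2/e\approx0.736$ and $1-1/C_*\approx0.855$.~$\blacksquare$
\end{rem}

\section{Examples}\label{sec:ex}
In both examples, $n=2$, $p=1$, $b_{12}=b_{21}=1$ and $b_{11}=b_{22}=0$.

\begin{exmp}\label{ex:swap}
Let $d_1=d_2=1$. All assumptions of \cite[Theorem~3]{GPSJ} hold, and $\Phi$ is a permutation matrix, so $\rho(\Phi)=1$. For every $a\in(0,1]$, however,
\[
(a,0)\mapsto(0,a)\mapsto(a,0).
\]
The DFE is thus not even locally attractive. The reason is that no agent is infected and exposed at the same time, so the quadratic terms in \eqref{eq:sis} never act.
\end{exmp}

\begin{exmp}
Let $d_1=d_2=0.7$, so that the rate pairs lie in $\cR$. At $x=(0.5,0.9)$, the next value of $x_1$ is $0.6$, and its gradient is $(-0.6,0.5)$. The map is therefore not order-preserving. In the coordinates $\log x_i$, which are the usual ones for sublinear maps, the first row of the Jacobian has absolute sum $(0.6\cdot0.5+0.5\cdot0.9)/0.6=1.25$. In the coordinates $\theta$, this sum is $(0.6\,g(0.5)+0.5\,g(0.9))/g(0.6)\approx0.88$.
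\end{exmp}

\section{Conclusion}\label{sec:concl}
For periodic SIS networks with a strongly connected union graph and rate pairs in $\cR$, the number $\rho(\Phi)$ decides between extinction and a single attracting limit cycle. The region $\cR$ cannot be enlarged by even one pair. It remains to determine $d^*(b)$ exactly, to describe the other maximal safe sets, if any, and to find out how much more can be allowed when the period or the number of agents is small.

\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:dfe}:}
If $\rho(\Phi)>1$, Proposition~\ref{prop:exist} rules out GAS. If agent $i$ never heals, then $x_i$ is nondecreasing, which also rules it out.

Conversely, assume both conditions. The compact sets $P^m(Q)$ decrease to a set $\Lambda$ with $P(\Lambda)=\Lambda$. It suffices to prove $\Lambda=\{0\}$. Indeed, $P^m$ then tends to zero uniformly on $Q$, and the bound $\|x(k+1)\|\le2\|x(k)\|$ gives both attractivity and stability.

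Suppose $\Lambda\ne\{0\}$. Extend the rates periodically to all integers. There is then a solution $x(k)\in Q$, $k\in\mathbb Z$, that is not identically zero. Order the strongly connected components of the union graph so that edges between components point forward, and take the first component on which $x$ is not identically zero. The restriction of $x$ to this component solves \eqref{eq:sis} for the component alone. The matrix $\Phi$ of this subsystem is a diagonal block of the original block-triangular matrix $\Phi$, so its spectral radius is at most one. We may therefore suppose that Assumption~\ref{a:conn} holds.

Each $M(k)$ has a positive diagonal, so $\Phi$ is irreducible and $\lambda=\rho(\Phi)^{1/p}\in(0,1]$. Let $w(p)$ be a positive left eigenvector of $\Phi$ for $\rho(\Phi)$. The recursion $\lambda w(k)^\top=w(k+1)^\top M(k)$ defines a positive $p$-periodic sequence. The function $V(k)=w(k)^\top x(k)$ satisfies
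\begin{equation}\label{eq:V}
V(k+1)=\lambda V(k)-\sum_iw_i(k+1)x_i(k)y_i(k).
\end{equation}
It is bounded, nonincreasing and not identically zero. Hence $V(k)\to V_\infty>0$ as $k\to-\infty$.

Let $\tilde x$ be the solution that starts at a limit point of $x(-mp)$ as $m\to\infty$. By continuity, $w(k)^\top\tilde x(k)=V_\infty$ for all $k\ge0$. Then \eqref{eq:V} forces $\lambda=1$ and $\tilde x_i(k)\tilde y_i(k)=0$ for all $i,k$. By Lemma~\ref{lem:pos}, $\tilde x(k)$ is positive for all large $k$, so every $B(k)$ vanishes. Thus $\Phi$ is diagonal, with entries $\prod_{k=0}^{p-1}(1-d_i(k))<1$. This contradicts $\lambda=1$.~$\square$

\subsection*{Proof of Proposition~\ref{prop:region}:}
Fix $t>1$. The quantities in \eqref{eq:AE} are affine in $(d,b)$. The function $A\log(E/A)$, taken as $0$ at $A=0$, is jointly concave for $A\ge0$ and $E>0$. So $H(t)$ is concave in $(d,b)$ on $[0,1]^2$, and $\cR$ is convex.

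(i) For $b=1$ and $t=e^{2v}$, we have $A=d(t-1)$ and
\[
\frac{H(t)}{d(t-1)}=\log\frac2d+\log\cosh v-v\coth v.
\]
The right side has derivative $(v-\tanh v)/\sinh^2v>0$, and tends to $\log(2/d)-1$ as $v\to0$. Thus $(d,1)\in\cR$ exactly when $d\le2/e$. At $(0,0)$, $(0,1)$ and $(1,0)$, the values of $H(t)$ are $2\log t$, $0$ and $0$. By concavity, $H(t)\ge0$ on the convex hull of these three points and $(2/e,1)$. This hull is the part of the square where $d+(1-2/e)b\le1$.

(iii) Put $u=\log t$. By \eqref{eq:EA},
\begin{equation}\label{eq:EAN}
E-A=(1-d)N(u)-b\psi(u)+cu.
\end{equation}
Since $A\log(E/A)\le E-A$, we get $H(t)\le(1-d)N(u)-b\psi(u)$. Taking $u=u_*$ proves (iii).

(ii) If $c\le0$, then $H(t)>0$. If $c>0$, then $d>1-b$, so $A\ge(1-b)t\ge(1-b)E$. Consequently,
\[
A\log\frac EA\ge\frac AE(E-A)\ge(1-b)(E-A).
\]
Moreover, $1-d<b$ and $1-1/t\le u$, so \eqref{eq:EA} gives $E-A\le bN(u)$. Using \eqref{eq:EAN} and $\psi\le N/C_*$, we obtain
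\begin{align*}
H(t)&\ge(1-d)N(u)-b\psi(u)-b(E-A)\\
&\ge(1-d-b/C_*-b^2)N(u)\ge0.\qquad\square
\end{align*}

\subsection*{Proof of Lemma~\ref{lem:key}:}
(i) Put $y=bz$. Concavity and $g(0)=0$ give $bg(z)\le g(y)$. The function
\[
q(\varepsilon)=g(\varepsilon x+(1-x)y)-(\varepsilon-y)g(x)-(1-x)g(y)
\]
is strictly concave on $[0,1]$. We have $q(0)\ge0$, since $g((1-x)y)\ge(1-x)g(y)$. We have $q(1)=0$, since $1-x-(1-x)y=(1-x)(1-y)$. Therefore $g(f)-S_+\ge q(1-d)>0$.

(ii) Put $\zeta=1-z$. Then $t(1-f)=A+b\zeta$, $tg(x)=\log t$ and $bz-1+d=c-b\zeta$. Hence
\begin{align*}
t\,g(f)&=-(A+b\zeta)\log\frac{A+b\zeta}{t},\\
t\,S_-&=c\log t-b\zeta\log(t\zeta).
\end{align*}
Apply \eqref{eq:logsum} with $(\alpha_1,\alpha_2)=(A,b\zeta)$ and $(\gamma_1,\gamma_2)=(E,b/t)$. Since $E+b/t=t$, it gives
\[
t\,g(f)\ge A\log(E/A)-b\zeta\log(t\zeta)=H(t)+t\,S_-,
\]
with equality exactly when $t\zeta=A/E$. In that case $\zeta<1/t$, so $z>x$. Also $1-f=(A+b\zeta)/(E+b/t)=A/E$.~$\square$

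\subsection*{Proof of Lemma~\ref{lem:contr}:}
Consider one step $x\mapsto x^+$ with $x\in(0,1)^n$. We have $x_i^+\ge(1-d_i)x_i>0$ and $1-x_i^+\ge d_ix_i>0$. The entries of the Jacobian in the coordinates $\theta$ are bounded in absolute value by
\[
\Gamma_{ij}=\big(|1-d_i-y_i|\,I_{ij}+(1-x_i)b_{ij}\big)\frac{g(x_j)}{g(x_i^+)}.
\]
Let $z_i=y_i/b_i$, or $z_i=x_i$ if $b_i=0$. Jensen's inequality gives $\sum_jb_{ij}g(x_j)\le b_ig(z_i)$. In the notation of Lemma~\ref{lem:key} for $(d_i,b_i,x_i,z_i)$,
\begin{equation}\label{eq:row}
\sum_j\Gamma_{ij}\le\frac{\max\{S_+,S_-\}}{g(x_i^+)}\le1.
\end{equation}
Indeed, if $y_i\le1-d_i$, the maximum is $S_+$ and the last inequality is strict by Lemma~\ref{lem:key}(i). Otherwise $b_i>0$, and the inequality follows from Lemma~\ref{lem:key}(ii) and $H\ge0$. It is then strict whenever $z_i\le x_i$. This proves the first claim, along with two further facts:
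\begin{enumerate}[label=(F\arabic*)]
\item row $i$ has sum less than one if $\Gamma_{ii}=0$;
\item row $i$ has sum less than one if $x_i=\max_jx_j$.
\end{enumerate}

Number $L$ consecutive steps $0,\dots,L-1$, and let $\Gamma(k)$ be the corresponding matrices along a solution. Define $v(0)=\mathbf 1$ and $v(k+1)=\Gamma(k)v(k)$, so that $v(k)\le\mathbf 1$ by \eqref{eq:row}. Let $J_k=\{i:v_i(k)<1\}$. By (F2), $J_1\ne\emptyset$. If $i\in J_k$, then $i\in J_{k+1}$, either because $\Gamma_{ii}(k)>0$ or by (F1). If $j\in J_k$ and $b_{ij}(k)>0$, then $\Gamma_{ij}(k)>0$, so $i\in J_{k+1}$. The steps $1,\dots,L-1$ form $n-1$ windows of length $T$, each of which adds an agent until all are included. Thus $J_L=[n]$, and the Jacobian of the composition has norm at most $\|v(L)\|<1$.~$\square$

\subsection*{Proof of Theorem~\ref{thm:cycle}:}
Part (i) follows from Theorem~\ref{thm:dfe}. For (ii), let $x^*$ be the solution from Proposition~\ref{prop:exist}. Lemma~\ref{lem:pos} applies with $T=p$ and small $\eta$. Hence every nonzero solution lies in $(0,1)^n$ from time $L$ on, and $x^*$ does so at all times.

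Choose $m$ with $mp\ge L$, and let $F:\mathbb R^n\to\mathbb R^n$ represent $P^m$ in the coordinates $\theta$. It fixes the point $\theta^*$ that corresponds to $x^*(0)$. By Lemma~\ref{lem:contr}, $\|DF\|<1$ everywhere. On any closed ball centered at $\theta^*$, continuity gives $\|DF\|\le\gamma$ for some $\gamma<1$. The ball is convex, so $\|F(\theta)-\theta^*\|\le\gamma\|\theta-\theta^*\|$ on it. Thus the ball is invariant, and the iterates of $F$ converge exponentially to $\theta^*$.

Every single step is nonexpansive in $\theta$. This gives stability, and exponential convergence at the intermediate times. Since $\theta\mapsto x$ is a Lipschitz diffeomorphism, both properties hold in the original coordinates. Finally, a periodic solution of any period that converges to $x^*$ equals $x^*$.~$\square$

\subsection*{Proof of Theorem~\ref{thm:merge}:}
By Lemma~\ref{lem:pos}, both solutions lie in $(0,1)^n$ for $k\ge L$. By Lemma~\ref{lem:contr}, $\Delta_k=\|\theta(k)-\theta'(k)\|$ is then nonincreasing. If $x(k)\to0$, every $\theta_i(k)$ tends to $-\infty$. So does every $\theta_i'(k)$, and hence $x'(k)\to0$.

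Otherwise, Lemma~\ref{lem:pos} places $\theta(k)$ in a fixed compact set for infinitely many $k$. At these times, the segment from $\theta(k)$ to $\theta'(k)$ also lies in a fixed compact set $K$. Consider the strings of rates of length $L$ that satisfy the hypotheses, with connectivity required on the windows inside the string. They form a compact set, because all the conditions are closed. The proof of Lemma~\ref{lem:contr} applies to each such string. By continuity, the norm of the $L$-step Jacobian is at most some $\gamma<1$, uniformly over these strings and over $K$. Therefore $\Delta_{k+L}\le\gamma\Delta_k$ for infinitely many $k$, and $\Delta_k\to0$.~$\square$

\subsection*{Proof of Theorem~\ref{thm:sharp}:}
We build an idealized period map that amplifies a difference between agents $1$ and $2$, and then apply degree theory to an actual period map close to it.

\emph{Step 1: elementary maps.} For distinct $i,j\in[6]$, consider the following maps of $Q=[0,1]^6$, each of which changes only $x_i$:
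\begin{itemize}
\item \emph{clear $i$}: $x_i\leftarrow0$;
\item \emph{expose $i$ to $j$ with gain $K\ge0$}:\\ $x_i\leftarrow1-(1-x_i)e^{-Kx_j}$;
\item \emph{update $i$ from $j$ with $(d,b)\in\cS$, $b>0$}:\\ $x_i\leftarrow f_{d,b}(x_i,x_j)$.
\end{itemize}
We claim that every finite composition of these maps is a uniform limit of period maps of systems with all rate pairs in $\cS$ and all $b_{ij}(k)>0$.

At first, set to zero all rates that are not mentioned. Clearing is the uniform limit, as $m\to\infty$, of $m$ steps with $d_i=\eta_0/2$. Exposure is the uniform limit of $m$ steps with $b_{ij}=K/m$, since these multiply $1-x_i$ by $(1-Kx_j/m)^m$. An update is one step with $d_i=d$ and $b_{ij}=b$. Fix $m$ large, with $K/m\le\eta_0/2$ for all gains involved, and let $0<\nu\le\eta_0/2$. In the active row $i$ of each update, replace every $b_{il}$ by $(1-\nu)b_{il}+\nu b/6$, which preserves the rate pair. In all other rows of all steps, add $\nu$ to the healing rate and $\nu/6$ to each infection rate, which puts the pair in $(0,\eta_0]^2$. All infection rates are now positive. Repeat this finite string of steps periodically. Letting $\nu\to0$ and then $m\to\infty$ proves the claim.

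\emph{Step 2: the minimizer satisfies $u_*>1$.} We have
\[
N'\psi-N\psi'=2(u\cosh u-e^u+1).
\]
For $0<u\le1$, we have $u\cosh u<u+\frac23u^3\le e^u-1$. So $N/\psi$ has negative derivative on $(0,1]$.

\emph{Step 3: using a pair outside $\cR$.} For a function of $a=(a_1,a_2)$, let $\partial_\pm$ denote $\partial/\partial a_1\pm\partial/\partial a_2$ evaluated at $(1,1)$. We repeatedly use the fact that the derivative of $1-e^{-va_j}$ at $a_j=1$ is $ve^{-v}=g(1-e^{-v})$.

In case (b), choose $(d,b)\in\cS\setminus\cR$ and $t>1$ with $H(t)<0$. By Proposition~\ref{prop:region}(i), $b>0$ and $d>2/e$. Put $u=\log t$ and $\ell=\log(E/A)$. Since
\[
2A-dE=d(t-2+1/t)+(1-b)(2-d/t)>0,
\]
we have $0<\ell<\log(2/d)<1<u_*$. Define
\[
W(a)=f_{d,b}\big(1-e^{-ua_2},\,1-e^{-(u+\ell)a_1}\big).
\]
At $a=(1,1)$, the two arguments satisfy the equality condition of Lemma~\ref{lem:key}(ii), and $\partial_\pm W=S_\pm$. With $\kappa=-e^\ell H(t)/t>0$, that lemma gives $W(1,1)=1-e^{-\ell}$ and
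\begin{equation}\label{eq:W}
\partial_+W\le\ell e^{-\ell},\qquad\partial_-W=(\ell+\kappa)e^{-\ell}.
\end{equation}
In case (a), put $W\equiv0$ and $\ell=\kappa=0$. The same relations then hold.

\emph{Step 4: amplification.} Choose $(d',b')\in\cS$ with
\begin{equation}\label{eq:choice}
\frac{b'}{1-d'}>\frac{N(u_*)}{\psi(u_*)+\kappa e^{-u_*}}.
\end{equation}
This is possible because the right side equals $C_*$ in case (a) and is less than $C_*$ in case (b). Define
\begin{align*}
X(a)&=1-e^{-u_*a_2},\\
Z(a)&=1-(1-W(a))e^{-(u_*-\ell)a_1},\\
r(a)&=f_{d',b'}(X(a),Z(a)),
\end{align*}
and let $r_*=r(1,1)\in(0,1)$. At $(1,1)$, both $X$ and $Z$ equal $z_*=1-e^{-u_*}$. We have $\partial_\pm X=\pm g(z_*)$ and
\[
\partial_\pm Z=e^{-u_*}\big(e^\ell\partial_\pm W+u_*-\ell\big).
\]
By \eqref{eq:W}, $\partial_+Z\le g(z_*)$ and $\partial_-Z=(u_*+\kappa)e^{-u_*}$. The chain rule gives
\[
\partial_\pm r=\pm(1-d'-b'z_*)g(z_*)+(1-z_*)b'\,\partial_\pm Z.
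\]
Lemma~\ref{lem:key}(i) therefore yields $\partial_+r<g(r_*)<r_*$. For the other sign,
\begin{align*}
e^{u_*}\partial_-r&=b'(u_*+\kappa e^{-u_*})-(1-d')u_*,\\
e^{u_*}r_*&=(1-d')(e^{u_*}-1)+b'z_*.
\end{align*}
The difference of these is $b'(\psi(u_*)+\kappa e^{-u_*})-(1-d')N(u_*)$, which is positive by \eqref{eq:choice}. Hence $\partial_-r>r_*$. The ratio $\tau=g(\sigma)/\sigma$ lies in $(0,1)$ and tends to $1$ as $\sigma\to0$. So we can fix $\sigma\in(0,1)$ such that
\begin{equation}\label{eq:eig}
\tau\,\partial_+r/r_*<1<\tau\,\partial_-r/r_*.
\end{equation}

\emph{Step 5: the idealized period map.} Let $P^\circ$ be the composition of the following elementary maps, and write $a=(x_1/\sigma,x_2/\sigma)$ for the scaled initial levels of agents $1$ and $2$.
\begin{enumerate}[label=\arabic*)]
\item Clear $3$ and $4$.
\item In case (b) only: expose $3$ to $2$ with gain $u/\sigma$; expose $4$ to $1$ with gain $(u+\ell)/\sigma$; update $3$ from $4$ with $(d,b)$; clear $4$.
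\item Expose $3$ to $1$ with gain $(u_*-\ell)/\sigma$; expose $4$ to $2$ with gain $u_*/\sigma$; update $4$ from $3$ with $(d',b')$.
\item Repeat 1)--3) with agents $5,6$ in place of $3,4$, and with agents $1$ and $2$ interchanged.
\item Clear $1$ and $2$. Expose $1$ to $4$, and $2$ to $6$, each with gain $-\log(1-\sigma)/r_*$.
\end{enumerate}
After 2), in either case, $x_3=W(a)$ and $x_4=0$. After 3), $x_3=Z(a)$ and $x_4=r(a)$. The map $P^\circ$ is smooth and depends only on $(x_1,x_2)$. Its first two components are
\[
1-(1-\sigma)^{r(a_1,a_2)/r_*},\qquad1-(1-\sigma)^{r(a_2,a_1)/r_*}.
\]
It fixes $x^\circ=(\sigma,\sigma,z_*,r_*,z_*,r_*)\in(0,1)^6$. The last four columns of $DP^\circ(x^\circ)$ vanish. Its leading $2\times2$ block has the eigenvectors $(1,\pm1)$, with eigenvalues $\tau\,\partial_\pm r/r_*$. By \eqref{eq:eig}, $\det(I-DP^\circ(x^\circ))<0$. So there is an open ball $U$ around $x^\circ$, with closure in $(0,1)^6$, such that $\deg(I-P^\circ,U)=-1$.

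\emph{Step 6: two periodic solutions.} By Step 1, there is a periodic system with all rate pairs in $\cS$ and all $b_{ij}(k)>0$ whose period map $P$ also has $\deg(I-P,U)=-1$. Thus $P$ has a fixed point in $U$, and the DFE is not GAS. All healing rates lie in $(0,1)$, so Theorem~\ref{thm:dfe} gives $\rho(\Phi)>1$.

For small $\mu$, we still have $\deg(I-P_\mu,U)=-1$. On the other hand, $P_\mu$ maps $Q$ into $(0,1)^6$, so the linear homotopy to the constant map $\frac12\mathbf 1$ gives $\deg(I-P_\mu,(0,1)^6)=1$. Hence $P_\mu$ has a fixed point in the compact set $Q\setminus U$. By Lemma~\ref{lem:limit}, $P$ has a nonzero fixed point in $Q\setminus U$. We have found two distinct nonzero $p$-periodic solutions, and both are positive by Lemma~\ref{lem:pos}.~$\square$

\end{document}
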